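# Balanced Vehicle Routing: Short Proofs for the Dimension and the Capacity Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Balanced Vehicle Routing Problem asks for $m$ routes that cover $n-1$ customers, each route serving between $\underline{Q}$ and $\overline{Q}$ of them. Bektaş, Gouveia, Martínez-Sykora and Salazar-González proved that, for feasible instances with $m\ge 2$ and $\underline{Q}\ge 3$ on a complete graph with edge set $E$, the associated polytope has dimension $|E|-n$. Their proof builds six families of solutions on top of the dimension theorem for the travelling salesman polytope. We give a self-contained proof that uses a single exchange of two customers. Under the same assumptions, the method also determines exactly which of their lifted capacity inequalities induce facets.

*Keywords:* routing, balanced routes, dimension, facets, short proof.

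## 1. Introduction

In the unit-demand Capacitated Vehicle Routing Problem (CVRP), a fleet based at a depot must visit every customer once, and no vehicle may serve more than $\overline{Q}$ customers. Requiring also that each vehicle serve at least $\underline{Q}$ customers gives the *Balanced Vehicle Routing Problem* (BVRP), for which valid inequalities and an exact algorithm were developed in [6].

Polyhedral work on the unit-demand CVRP includes [1], where the fleet size is free, and [3], which treats the dimension and the capacity constraints for a fixed fleet, mostly by the indirect method. General demands are considered in [4]. The BVRP polytope was studied by Bektaş, Gouveia, Martínez-Sykora and Salazar-González [2], whose proof of its dimension is the only one we know. They partition the customers, apply the dimension theorem for the Travelling Salesman Problem (TSP) [7] inside each part, and add five further families of solutions until enough affinely independent points have been found. A modification of these families, with five cases, gives their facet theorem for the capacity inequalities.

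This paper replaces both constructions, keeping the assumptions of [2] (a feasible instance, at least two vehicles and $\underline{Q}\ge3$). Once the depot edges are dropped, exchanging the first two customers of a route changes exactly one edge. Every equation of the polytope must therefore give the same coefficient to any two adjacent edges, and this determines the dimension. No result on the TSP is needed, no customer moves between routes, and no affine independence has to be checked. Applied to the face of a capacity inequality, the method gives a necessary and sufficient condition for a facet, without the hypothesis $\overline{Q}\ge5$ of [2].

The tools are classical. Dropping the edges at one vertex is the projective approach of Queyranne and Wang [8], who showed that the TSP polytope is isomorphic to the Hamiltonian path polytope and that the latter is one short of full dimension. Their result is the single-vehicle analogue of Theorem 3.1 below. Depot-free variables for unit-demand routing also appear in [1]. Reversing part of a route is the 2-exchange of Croes [5], and comparing nearly identical solutions is the usual step of the indirect method. The lifted inequalities and the extremal route sizes used in Section 3.1 come from [2]. Our contribution is the short proofs that these tools give for the BVRP, together with the exact facet condition.

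Section 2 fixes the notation and assumptions, Section 3 contains the proofs, and Section 4 concludes.

## 2. Problem description

Let $G=(V,E)$ be the complete undirected graph on $V=\{1,\dots,n\}$, with depot $1$ and customer set $V'=\{2,\dots,n\}$. A *route* is a cycle through the depot, and its *size* is the number of customers on it. A *solution* consists of $m$ routes, with sizes between $\underline{Q}$ and $\overline{Q}$, such that each customer lies on exactly one route. We identify a solution with its incidence vector $x\in\{0,1\}^E$. The polytope $P_{BVRP}$ is the convex hull of the solutions, which are the feasible points of the integer program in [2, Section 2].

As in [2], we assume that $m\ge2$, that $3\le\underline{Q}\le\overline{Q}$, and that:

(c.1) $\overline{Q}\le n-1-(m-1)\underline{Q}$,

(c.2) $\underline{Q}\ge n-1-(m-1)\overline{Q}$,

(c.3) $m\underline{Q}\le n-1\le m\overline{Q}$.

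Condition (c.3) says that a solution exists. The other two can always be arranged by replacing $\overline{Q}$ and $\underline{Q}$ with the largest and smallest route sizes that actually occur. They are used only in Section 3.1.

For $S\subseteq V'$, put $S'=V'\setminus S$. We write $\gamma(S)$ for the set of edges with both ends in $S$, $\delta(S)$ for those with exactly one end in $S$, and $E(S:S')$ for those joining $S$ to $S'$. For $F\subseteq E$, let $x(F)=\sum_{e\in F}x_e$. The members of $E'=\gamma(V')$ are the *customer edges*, so $|E'|=|E|-(n-1)$. Every solution satisfies

$$x_{1i}=2-\sum_{j\in V'\setminus\{i\}}x_{ij}\qquad i\in V', \tag{2.1}$$

$$x(E')=n-1-m. \tag{2.2}$$

The first equation is the degree condition at customer $i$. The second holds because a route of size $q$ has $q-1$ customer edges.

## 3. Polyhedral Analysis

For a nonempty set $X$ of solutions, let

$$A(X)=\Big\{a\in\mathbb{R}^{E'} : \sum_{e\in E'}a_ex_e \text{ has the same value for all } x\in X\Big\}.$$

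By (2.1), the depot coordinates are affine functions of the others, so deleting them does not change the dimension of $\operatorname{conv}X$. After this deletion, $A(X)$ is the orthogonal complement of the span of the differences of points of $X$. Hence

$$\dim(\operatorname{conv}X)=|E'|-\dim A(X). \tag{3.1}$$

**Theorem 3.1** ([2, Theorem 3.1]). *Under the assumptions of Section 2, $\dim(P_{BVRP})=|E|-n$.*

*Proof:* Let $X$ be the set of all solutions. By (2.2), $A(X)$ contains the constant vectors.

Conversely, let $a\in A(X)$ and let $i,j,l$ be distinct customers. Routes have at least three customers, and relabelling the customers preserves feasibility, so some solution has a route $(1,i,j,l,\dots,1)$. Changing this route to $(1,j,i,l,\dots,1)$ gives another solution. The only change among the customer edges is that $(j,l)$ is replaced by $(i,l)$, so

$$a_{il}=a_{jl}.$$

Thus adjacent customer edges have equal coefficients. Two disjoint customer edges are both adjacent to a third, so $a$ is constant.

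Therefore $\dim A(X)=1$, and (3.1) gives $\dim(P_{BVRP})=|E'|-1=|E|-n$. □

The proof uses the size bounds only to obtain one solution in which some route has at least three customers. Whenever such a solution exists, it also applies to $m=1$ and to $\underline{Q}\in\{1,2\}$, with a one-customer route using its depot edge twice.

### 3.1. Facets of the BVRP polytope

We first treat the lifted capacity inequalities, and then obtain the upper bounds on the variables as special cases.

#### 3.1.1. Capacity constraints

Any $k$ routes of a solution together serve at most

$$M_k=\min\{k\overline{Q},\ n-1-(m-k)\underline{Q}\}\qquad k=0,\dots,m$$

customers. By (c.3), $M_0=0$ and $M_m=n-1$. Put $q_k=M_k-M_{k-1}$. When $k$ increases by one, the two terms of the minimum increase by $\overline{Q}$ and $\underline{Q}$, so $\underline{Q}\le q_k\le\overline{Q}$. Conditions (c.1) and (c.2) give $q_1=\overline{Q}$ and $q_m=\underline{Q}$.

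For a nonempty set $S\subseteq V'$, let $k(S)$ be the least $k$ with $|S|\le M_k$. In any solution, the edges used in $\gamma(S)$ divide $S$ into some number $p$ of paths, where a path may be a single customer. Then $x(\delta(S))=2p$ and $x(\gamma(S))=|S|-p$. At least $k(S)$ routes meet $S$, so $p\ge k(S)$. This proves the validity of the *lifted capacity inequality*

$$x(\delta(S))\ge 2k(S). \tag{3.2}$$

Call a solution *tight* if it satisfies (3.2) with equality. This is equivalent to $x(\gamma(S))=|S|-k(S)$. It is also equivalent to saying that exactly $k(S)$ routes meet $S$, each in a single path.

If $|S|=1$ or $S=V'$, every solution is tight and (3.2) is not a facet. The next theorem settles all other sets.

**Theorem 3.2.** *Under the assumptions of Section 2, let $S\subset V'$ with $2\le|S|\le n-2$, and let $k=k(S)$. Inequality (3.2) induces a facet of $P_{BVRP}$ if and only if neither of the following holds:*

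*(i) $|S|=M_k$;*

*(ii) $|S|=M_k-1$, $k<m$ and $\underline{Q}=\overline{Q}$.*

*Proof:* List the customers of $S$ in any order, followed by those of $S'$ in any order. Cut the list into consecutive routes of sizes $q_1,\dots,q_m$. We call the result a *list solution*. It is tight, because $M_{k-1}<|S|\le M_k$.

Let $X$ be the set of tight solutions. Call $a\in\mathbb{R}^{E'}$ *two-valued* if it is constant on $\gamma(S)$ and constant on $E'\setminus\gamma(S)$. Both edge sets are nonempty, so these vectors form a space of dimension two. This space lies in $A(X)$, by (2.2) and tightness. By (3.1) and Theorem 3.1, inequality (3.2) induces a facet exactly when every $a\in A(X)$ is two-valued.

*Necessity.* Suppose that (i) or (ii) holds. Then $k<m$, so $|S'|\ge q_m\ge3$, and the incidence vector of $E(S:S')$ is not two-valued. We show that it belongs to $A(X)$. Take any tight solution.

Under (i), the $k$ routes that meet $S$ have no room for another customer, so $x(E(S:S'))=0$. Under (ii), they serve $k\overline{Q}=|S|+1$ customers, exactly one of which is in $S'$. Its route meets $S$ in a single path, so that customer comes first or last, and $x(E(S:S'))=1$.

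*Sufficiency.* Suppose that neither condition holds, so $|S|<M_k$, and let $a\in A(X)$. The exchange in Theorem 3.1 extends to the following rule.

> **(R)** Suppose that a tight solution has a route $(1,i,\dots,j,l,\dots,1)$, where $i,j,l$ are distinct customers. If $(i,l)$ and $(j,l)$ are both in $\gamma(S)$ or both outside it, then $a_{il}=a_{jl}$.

Indeed, reversing the segment from $i$ to $j$ replaces $(j,l)$ by $(i,l)$ and changes no other customer edge. The route sizes and $x(\gamma(S))$ are preserved, so the new solution is tight, and (R) follows.

If $|S|\ge3$, any three customers of $S$ can begin the first route of a list solution. By (R), adjacent edges of $\gamma(S)$ have equal coefficients, so $a$ is constant on $\gamma(S)$. For $|S|=2$ this is trivial. It remains to show that $a$ is constant on $E'\setminus\gamma(S)$.

**Case (a): $|S|\le M_k-2$.** The $k$-th route of a list solution begins in $S$ and ends with at least two customers of $S'$. For any $i\in S$ and distinct $j,l\in S'$, we can therefore make this route $(1,i,\dots,j,l,1)$, and (R) gives $a_{il}=a_{jl}$. So for each $l\in S'$, all customer edges at $l$ share one coefficient. This coefficient does not depend on $l$, since any two customers of $S'$ are joined by an edge. Every edge of $E'\setminus\gamma(S)$ has an end in $S'$, and the claim follows.

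**Case (b): $|S|=M_k-1$ and $k=m$.** Here $S'$ consists of one customer $l$. For any distinct $i,j\in S$, we can make the last route of a list solution $(1,i,\dots,j,l,1)$, and (R) gives $a_{il}=a_{jl}$.

**Case (c): $|S|=M_k-1$ and $k<m$.** The last route of a list solution lies in $S'$. The argument used for $\gamma(S)$ thus shows that $a$ has a constant value $\mu$ on $\gamma(S')$.

Given $j\in S$ and $l\in S'$, choose a list in which $l$ immediately follows $j$. Its list solution $x$ uses $(j,l)$ and no other edge of $E(S:S')$. Since (ii) fails, $q_1=\overline{Q}>\underline{Q}=q_m$. We may therefore cut the same list with the first route one customer shorter and the last route one customer longer. In the resulting solution $y$, the first $k$ routes serve exactly $S$. Hence $y$ is tight and uses no edge of $E(S:S')$.

The solutions $x$ and $y$ have equally many edges in $\gamma(S)$, and equally many in $E'$. So $y$ has one more edge in $\gamma(S')$ than $x$. Equating the values of $a$ on $x$ and $y$ gives $a_{jl}=\mu$. □

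To compare this with [2], suppose that $\underline{Q}<\overline{Q}$, as the parameters used there require. Write

$$n-1=\alpha_u\overline{Q}+\beta_u\underline{Q}+\lambda_u,\qquad \alpha_u+\beta_u=m-1,\qquad \underline{Q}\le\lambda_u<\overline{Q},$$

where $\alpha_u$ and $\lambda_u-\underline{Q}$ are the quotient and remainder of $n-1-m\underline{Q}$ on division by $\overline{Q}-\underline{Q}$.

**Corollary 3.3.** *Under the assumptions of Section 2, let $\underline{Q}<\overline{Q}$ and $2\le|S|\le n-2$.*

*(a) If $|S|<\alpha_u\overline{Q}+\lambda_u$, then $x(\delta(S))\ge2\lceil|S|/\overline{Q}\rceil$ induces a facet if and only if $|S|$ is not a multiple of $\overline{Q}$.*

*(b) If $|S|\ge\alpha_u\overline{Q}+\lambda_u$, then $x(\delta(S))\ge2\big(m-\lfloor|S'|/\underline{Q}\rfloor\big)$ induces a facet if and only if $|S|-\alpha_u\overline{Q}-\lambda_u$ is not a multiple of $\underline{Q}$.*

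*Proof:* The first term in the definition of $M_k$ exceeds the second by $(k-\alpha_u)(\overline{Q}-\underline{Q})-(\lambda_u-\underline{Q})$, which is positive exactly when $k>\alpha_u$. Hence $M_k=k\overline{Q}$ for $k\le\alpha_u$, and

$$M_k=n-1-(m-k)\underline{Q}=\alpha_u\overline{Q}+\lambda_u+(k-\alpha_u-1)\underline{Q}\qquad\text{for } k>\alpha_u.$$

In each of the two ranges, the stated inequality is therefore (3.2), and the excluded sizes are those satisfying (i). Condition (ii) cannot hold. □

Parts (a) and (b) give Theorems 3.8 and 3.9 of [2], respectively, without the hypothesis $\overline{Q}\ge5$. The restriction $|S|\ge2$ is not written in Theorem 3.8 of [2], but it is needed there too, since a single customer gives only a degree equation.

#### 3.1.2. Trivial inequalities

The next result contains Theorems 3.4 and 3.5 of [2], the second of which assumes $\overline{Q}\ge5$.

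**Corollary 3.4.** *Under the assumptions of Section 2, the inequality $x_{1i}\le1$ induces a facet for every $i\in V'$. For distinct $i,j\in V'$, the inequality $x_{ij}\le1$ induces a facet if and only if $\overline{Q}\ge4$.*

*Proof:* For $S=V'\setminus\{i\}$ we have $x(\delta(S))=2m+2-2x_{1i}$, $k(S)=m$ and $|S|<M_m$, so neither (i) nor (ii) holds. For $S=\{i,j\}$ we have $x(\delta(S))=4-2x_{ij}$, $k(S)=1$ and $M_1=\overline{Q}\ge3$. Here (i) fails, and (ii) holds exactly when $\overline{Q}=3$. □

## 4. Conclusions

For feasible instances with $m\ge2$ and $\underline{Q}\ge3$, the dimension of the BVRP polytope follows from exchanging the first two customers of one route. Reversing an initial segment of a route, together with one change of route sizes, also decides which lifted capacity inequalities induce facets. Neither proof relies on polyhedral results for the TSP or on any result of [2].
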